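# A Short Proof of the Optimal Rates for Nonparametric F-Score Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chzhen (2020) showed that a plug-in classifier whose threshold is fitted on unlabeled data attains the minimax rate $n^{-(1+\alpha)\beta/(2\beta+d)}$ for the excess F-score. We give a short proof of the upper and lower bounds, for the same procedure and the same class of distributions. The error of the threshold is controlled by two sample means, after which the upper bound needs only Hoeffding's inequality and one Gaussian integral. The lower bound uses a uniform design on which the regression function takes at most four values. We also show that the constants in the published statements need two qualifications.

Keywords: F-score, plug-in classifier, minimax rate, margin assumption

## 1. THE PROBLEM

Let $(\mathbf X,Y)\in\mathbb R^d\times\{0,1\}$ have law $\mathbb P$, with marginal $\mathbb P_{\mathbf X}$, regression function $\eta(x)=\mathbb P(Y=1\mid \mathbf X=x)$, and $\pi=\mathbb P(Y=1)>0$. For $b>0$, the $\mathrm F_b$-score of a measurable classifier $g:\mathbb R^d\to\{0,1\}$ and its excess score are

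$$\mathrm F_b(g)=\frac{(1+b^2)\,\mathbb E[\eta(\mathbf X)g(\mathbf X)]}{b^2\pi+\mathbb E g(\mathbf X)},\qquad \mathcal E_b(g)=\sup_{g'}\mathrm F_b(g')-\mathrm F_b(g).$$

The data are $n$ labeled pairs $(\mathbf X_i,Y_i)$ from $\mathbb P$ and $N$ unlabeled points $\mathbf X_{n+1},\dots,\mathbf X_{n+N}$ from $\mathbb P_{\mathbf X}$, all independent. The question is how small the expected excess score of a data-driven classifier can be.

**Related works and contributions.** Zhao et al. [14] proved that an optimal classifier thresholds $\eta$ at a level depending on $\mathbb P$. Yan et al. [13] obtained finite-sample rates. For $\beta$-smooth $\eta$ and margin exponent $\alpha$, Chzhen [4, Theorems 9 and 10] identified the minimax rate as $n^{-(1+\alpha)\beta/(2\beta+d)}$, which is the rate of Audibert and Tsybakov [2] for the misclassification risk. The only proofs we know are those in [4] and its preprint [3]. Della Vecchia [5] extends the procedure to linear-fractional metrics. His fast-rate bound assumes that $\eta(\mathbf X)$ has a bounded density, and it raises the regression error to a power below $1+\alpha$, so it does not give this rate.

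The upper bound in [4] rewrites the threshold equation through distribution functions, compares these in Wasserstein distance, and applies the Dvoretzky–Kiefer–Wolfowitz inequality. It then treats the regression error separately by peeling. We need none of these steps. Lemma 2 bounds the threshold error by two sample means. All errors at a point then form one sub-Gaussian variable, and the margin assumption is used once. This is the main simplification.

For the lower bound we keep the grid of [2], together with the opposite pairs of bumps and the auxiliary region of [3, 4], which also draw on [10]. A uniform design reduces the computation of the threshold and the margin to a four-point law. Assouad's averaging argument [1], already used through a cited lemma in [3], takes a few lines and replaces the Varshamov–Gilbert packing and the multiple-testing theorem of [4]. Our proof covers every $b>0$, while that of [4] is written for $b=1$.

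Two qualifications of the published statements are unavoidable. The lower bound needs a compatibility condition on the regularity constant of the support (Section 4.2). Under the shrinking margin window of [4], the constant in the upper bound is uniform in $b$ and the class probability only once $n$ is large enough. Proposition 5 shows that unrestricted uniformity is false.

**Notation.** For a function $f$ on $\mathbb R^d$, write $\mathbb Ef=\int f\,d\mathbb P_{\mathbf X}$ and $\hat{\mathbb E}f=\frac1N\sum_{i=n+1}^{n+N}f(\mathbf X_i)$. The symbols $\mathbf P$ and $\mathbf E$ refer to the data. Lebesgue measure is $\lambda$, and $\mathcal B(x,r)$ is a closed Euclidean ball. We set

$$\varepsilon_n=n^{-\beta/(2\beta+d)},\qquad \delta_n=\varepsilon_n\ln^2n .$$

We use the sub-Gaussian norm $\|Z\|_{\psi_2}=\inf\{s>0:\mathbf Ee^{Z^2/s^2}\le2\}$, which is monotone in $|Z|$. By Markov's inequality, $\|Z\|_{\psi_2}\le s$ implies $\mathbf P(|Z|\ge t)\le2e^{-t^2/s^2}$. Conversely, if $\mathbf P(|Z|\ge t)\le Be^{-t^2/s^2}$ for all $t>0$, then $\|Z\|_{\psi_2}\le s\sqrt{1+B}$ [12, Lemma 2.2.1].

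## 2. REMINDER ON THE $\mathrm F_b$-SCORE

The function

$$R(\theta)=b^2\theta\pi-\mathbb E(\eta-\theta)_+$$

is continuous and strictly increasing, and $R(0)<0<R(1)$. Let $\theta^*\in(0,1)$ be its root, and put

$$g^*(x)=\mathbb I\{\eta(x)>\theta^*\},\qquad M(x)=|\eta(x)-\theta^*|.$$

**Theorem 1** ([14]; [4, Lemma 2]). *The classifier $g^*$ is optimal, $\theta^*\le1/(1+b^2)$, and every classifier $g$ satisfies*

$$\mathbb E[M\,\mathbb I\{g\ne g^*\}]\le\mathcal E_b(g)\le\frac{1+b^2}{b^2\pi}\,\mathbb E[M\,\mathbb I\{g\ne g^*\}].\tag{1}$$

**Proof.** Since $R(\theta^*)=0$,

$$\theta^*(b^2\pi+\mathbb Eg)-\mathbb E[\eta g]=\mathbb E[(\eta-\theta^*)_+-(\eta-\theta^*)g]=\mathbb E[M\,\mathbb I\{g\ne g^*\}].$$

Hence

$$(1+b^2)\theta^*-\mathrm F_b(g)=\frac{1+b^2}{b^2\pi+\mathbb Eg}\,\mathbb E[M\,\mathbb I\{g\ne g^*\}].$$

The right side is nonnegative and vanishes at $g=g^*$. So $g^*$ is optimal and $(1+b^2)\theta^*=\mathrm F_b(g^*)\le1$. The denominator lies between $b^2\pi$ and $1+b^2$, which gives (1). □

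Clearing the denominator in this way is the usual device of fractional programming [6]. It is applied to the F-score in [8, 9].

## 3. THE PROCEDURE

We study Algorithm 1 of [4] without change. Let $\hat\eta$ be a jointly measurable estimator of $\eta$ built from the labeled data, and set

$$\hat\pi=\hat{\mathbb E}\hat\eta,\qquad \hat R(\theta)=b^2\theta\hat\pi-\hat{\mathbb E}(\hat\eta-\theta)_+ .$$

**Algorithm 1.** Start from $[\theta_{\min},\theta_{\max}]=[0,1/(1+b^2)]$. Repeat the following step $K_{\max}$ times, with $t$ the midpoint of the current interval:

- if $\hat R(t)<0$, set $\theta_{\min}=t$;
- if $\hat R(t)>0$, set $\theta_{\max}=t$;
- if $\hat R(t)=0$, set both endpoints to $t$.

Let $\hat\theta$ be the midpoint of the final interval, and return $\hat g(x)=\mathbb I\{\hat\eta(x)>\hat\theta\}$.

### 3.1. General Analysis

As usual for monotone estimating equations (see Huber [7]), no uniform control in $\theta$ is needed. We evaluate the nonlinear term only at the deterministic point $\theta^*$. Put

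$$T=\mathbb E(\eta-\theta^*)_+=b^2\theta^*\pi,\qquad \hat T=\hat{\mathbb E}(\hat\eta-\theta^*)_+ .$$

**Lemma 2.** *For every $\hat\eta$ and every sample,*

$$|\hat\theta-\theta^*|\le\frac{|\hat\pi-\pi|+|\hat T-T|}{b^2\pi}+2^{-K_{\max}}.$$

**Proof.** Let $[l,u]$ be the final interval. It contains $\hat\theta$, has length at most $2^{-K_{\max}}$, and satisfies $0\le b^2l\le b^2u\le1$. The initial interval contains $\theta^*$, so an endpoint on the wrong side of $\theta^*$ must have been moved there by the algorithm.

If $l>\theta^*$, then $\hat R(l)\le0$, so $b^2l\hat\pi\le\hat{\mathbb E}(\hat\eta-l)_+\le\hat T$. Thus

$$b^2\pi(l-\theta^*)\le b^2l(\pi-\hat\pi)+\hat T-T.$$

If $u<\theta^*$, then $\hat R(u)\ge0$, so $b^2u\hat\pi\ge\hat{\mathbb E}(\hat\eta-u)_+\ge\hat T$. Thus

$$b^2\pi(\theta^*-u)\le b^2u(\hat\pi-\pi)+T-\hat T.$$

In all cases the distance from $\theta^*$ to $[l,u]$ is at most $(|\hat\pi-\pi|+|\hat T-T|)/(b^2\pi)$. □

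## 4. NONPARAMETRIC MINIMAX ANALYSIS

### 4.1. Minimax Setup

Fix $\alpha\ge0$, $p\in(0,1/2]$, and positive constants $\beta,L,C_0,c_0,r_0$ and $\mu_{\min}\le\mu_{\max}$. For $\delta\ge0$, let $\mathcal P_\delta$ be the class of laws satisfying the following four assumptions.

**Assumption 1** (smoothness). The function $\eta:\mathbb R^d\to[0,1]$ satisfies $|\eta(x')-\eta_x(x')|\le L\|x-x'\|_2^\beta$ for all $x,x'$. Here $\eta_x$ is its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x$.

**Assumption 2** (strong density). The law $\mathbb P_{\mathbf X}$ has compact support $S$ and a density with values in $[\mu_{\min},\mu_{\max}]$ on $S$. Moreover, $\lambda(S\cap\mathcal B(x,r))\ge c_0\lambda(\mathcal B(x,r))$ for $x\in S$ and $0<r\le r_0$.

**Assumption 3** (positive class). $\pi\ge p$.

**Assumption 4** (margin). $\mathbb P_{\mathbf X}(0<M\le t)\le C_0t^\alpha$ for $0<t\le\delta$.

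The class $\mathcal P(\alpha,\beta)$ of [4] is $\mathcal P_{\delta_n}$. The window there is $\delta_n\wedge1$, which defines the same class because $M\le1$. The preprint [3] uses a fixed window, and $\delta=1$ gives the classical margin assumption.

### 4.2. Lower Bound

**Theorem 3.** *Let $\alpha\beta\le d$ and $b>0$. There are $\bar c_0,c>0$, depending only on $d,\alpha,\beta,L,C_0,b,\mu_{\min},r_0$, such that for all $c_0\le\bar c_0$, $\delta\le1/4$, $n\ge1$ and $N\ge0$,*

$$\inf_{\tilde g}\sup_{\mathbb P\in\mathcal P_\delta}\mathbf E\,\mathcal E_b(\tilde g)\ge c\,n^{-\frac{(1+\alpha)\beta}{2\beta+d}}.$$

*The infimum is over all classifiers built from the two samples.*

The proof is in Section 6. Theorem 9 of [4] concerns $\delta=\delta_n\le1/12$, which is in this range.

The condition on $c_0$ is not stated in [4], although the proof there also relies on the regularity of one particular support. Some such condition is necessary: the class is empty if $c_0\mu_{\min}\lambda(\mathcal B(0,r_0))>1$. Our value of $\bar c_0$ is given in (7).

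### 4.3. Upper Bound

The hypothesis on $\hat\eta$ is that of [4]. For every law in the class, $\mathbb P_{\mathbf X}$-almost every $x$, and all $t>0$,

$$\mathbf P(|\hat\eta(x)-\eta(x)|\ge t)\le C_1\exp(-C_2t^2/\varepsilon_n^2).\tag{2}$$

Under Assumptions 1 and 2, a local polynomial estimator satisfies (2) for all $n\ge1$, with $C_1,C_2$ depending only on its kernel and on $d,\beta,L,c_0,r_0,\mu_{\min},\mu_{\max}$ [2, Theorem 3.2]. As in [4], this fact serves only to show that the hypothesis can be met.

**Theorem 4.** *Let $\hat\eta$ satisfy (2), let $K_{\max}\ge\frac12\log_2N$, and put $\mathtt A=1/(b^2p)$. Then*

$$\sup_{\mathbb P\in\mathcal P_\delta}\mathbf E\,\mathcal E_b(\hat g)\le C(1+b^2)\,(\mathtt A\vee\mathtt A^{2+\alpha})\Big(n^{-\frac{(1+\alpha)\beta}{2\beta+d}}+N^{-\frac{1+\alpha}2}\Big)\tag{3}$$

*in each of the following cases.*

*(i) The window $\delta>0$ is fixed and $n,N\ge1$. The constant $C$ depends only on $\alpha,C_0,C_1,C_2,\delta$.*

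*(ii) The window is $\delta=\delta_n$, with $n\ge1$ and $N\ge n/2$. For $n\ge e^{\mathtt A}$, the constant $C$ depends only on $\alpha,C_0,C_1,C_2$. For the finitely many smaller $n$, one can take $C=e^{(1+\alpha)\mathtt A/2}$.*

The conditions of [4], namely $N\ge n$ and $K_{\max}\ge\lceil(1+\alpha)\log N\rceil$, imply ours.

**Proof.** Put

$$\Delta=|\hat\eta-\eta|,\qquad \kappa=2\vee\sqrt{(1+C_1)/C_2},\qquad \sigma=\kappa(\varepsilon_n+N^{-1/2}).$$

By (2), $\|\Delta(x)\|_{\psi_2}\le\kappa\varepsilon_n$ for almost every $x$. The same bound holds for $\Delta(\mathbf X_i)$ with $i>n$, since these points are independent of $\hat\eta$. By the triangle inequality it also holds for $\hat{\mathbb E}\Delta$.

Let $f(y)=y$ or $f(y)=(y-\theta^*)_+$. Both functions are 1-Lipschitz, so

$$|\hat{\mathbb E}f(\hat\eta)-\mathbb Ef(\eta)|\le\hat{\mathbb E}\Delta+|\hat{\mathbb E}f(\eta)-\mathbb Ef(\eta)|.$$

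As $f(\eta)\in[0,1]$, Hoeffding's inequality bounds the tail of the last term by $2e^{-2Nt^2}$, and hence its norm by $2N^{-1/2}$. Thus $\hat\pi-\pi$ and $\hat T-T$ have norm at most $\sigma$. So does $\Delta(x)+2^{-K_{\max}}$, because $2^{-K_{\max}}\le N^{-1/2}$ and $\|1\|_{\psi_2}\le2$. Lemma 2 now gives

$$\big\|\,\Delta(x)+|\hat\theta-\theta^*|\,\big\|_{\psi_2}\le s:=(1+2\mathtt A)\sigma .$$

If $\hat g(x)\ne g^*(x)$, then $\Delta(x)+|\hat\theta-\theta^*|\ge M(x)$. This event has probability at most $2e^{-M(x)^2/s^2}$. By (1) and Fubini's theorem,

$$\mathbf E\,\mathcal E_b(\hat g)\le2(1+b^2)\,\mathtt A\;\mathbb E\big[Me^{-M^2/s^2}\big].$$

Since $y\le e^{y^2/2}$,

$$Me^{-M^2/s^2}\le s\,\mathbb I\{M>0\}\,e^{-M^2/(2s^2)}=s\int_0^\infty\mathbb I\{0<M\le st\}\,te^{-t^2/2}\,dt.$$

Assumption 4 gives $\mathbb P_{\mathbf X}(0<M\le st)\le C_0(st)^\alpha+\mathbb I\{st>\delta\}$. Therefore

$$\mathbf E\,\mathcal E_b(\hat g)\le2(1+b^2)\,\mathtt A\,s\Big(C_0s^\alpha\int_0^\infty t^{1+\alpha}e^{-t^2/2}\,dt+e^{-\delta^2/(2s^2)}\Big).\tag{4}$$

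Because $s\le3(1\vee\mathtt A)\sigma$, this yields (3) as soon as $e^{-\delta^2/(2s^2)}$ is at most a constant times $s^\alpha$.

In case (i) this holds because $y^\alpha e^{-y^2/2}$ is bounded on $(0,\infty)$.

In case (ii) with $\mathtt A\le\ln n$, we have $n\ge2$ and $n^{-1/2}\le s\le12\kappa\varepsilon_n\ln n$. Hence

$$e^{-\delta_n^2/(2s^2)}\le e^{-\ln^2n/(288\kappa^2)}\le C'n^{-\alpha/2}\le C's^\alpha,$$

with $C'$ depending only on $\alpha$ and $\kappa$. For $n<e^{\mathtt A}$, the stated $C$ makes the right side of (3) at least $1$, since $(1+b^2)\mathtt A\ge1$ and $\varepsilon_n\ge e^{-\mathtt A/2}$. □

The labeled sample enters the proof only through (2). If unlabeled points are scarce, one may therefore discard half of the labels, as in [4]. This changes only the constants in (2) and ensures $N\ge n/2$. Theorems 3 and 4 thus give the minimax rate $n^{-(1+\alpha)\beta/(2\beta+d)}$ whatever the value of $N$.

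Theorem 10 of [4] asserts that, for the window $\delta_n$, the constant $C$ is independent of $p$ and $b$ for every $n$. Its proof applies the margin assumption at the scale of the threshold error, which may exceed $\delta_n$. Case (i) gives this uniformity for any fixed window. For the window $\delta_n$ it fails.

**Proposition 5.** *Let $\alpha>0$, $d=b=1$, $\beta=1/2$, $L=2$, $c_0=1/8$ and $r_0=\mu_{\min}=\mu_{\max}=1$. Take $N=n$, $\delta=\delta_n$, $p=\ln^{-9}n$ and $K_{\max}\ge\frac12\log_2n$. Suppose that $\hat\eta\ge\varepsilon_n$ and that $\hat\eta$ satisfies (2) with fixed $C_1,C_2$. Then, for large $n$, the left side of (3) is at least $\varepsilon_n\ln^{-4}n$.*

Such estimators exist. If $\tilde\eta$ satisfies (2), so does $\tilde\eta\vee\varepsilon_n$, with $C_1\vee e^{C_2}$ in place of $C_1$. For fixed $C$, the right side of (3) is here $O(\varepsilon_n^{1+\alpha}\ln^{9(2+\alpha)}n)$, which is of smaller order than $\varepsilon_n\ln^{-4}n$. So the condition $\mathtt A\le\ln n$ for a uniform constant cannot be relaxed to $\mathtt A\le\ln^9n$. Proposition 5 is not used in the proofs of the theorems.

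## 5. CONCLUSION

In the upper bound, the unknown threshold costs only the errors of two sample means. In the lower bound, it is fixed by one scalar equation. We have not addressed whether the factor $\mathtt A\vee\mathtt A^{2+\alpha}$ is optimal. The dependence on the probability of the positive class was already left open in [4].

## 6. OMITTED PROOFS

**Proof of Theorem 3.** Decreasing $C_0$ shrinks the class, so we may assume $C_0\le1$. Put

$$w=\frac{b^2}{2(1+b^2)},\qquad\theta_0=\frac1{2+b^2},\qquad \ell_0=\Big(\frac w{\mu_{\min}}\Big)^{1/d},\qquad\ell=\Big(\frac{1-w}{\mu_{\min}}\Big)^{1/d}.$$

Then $w<1/2$, $\ell_0\le\ell$ and $w+(1-w)\theta_0=1/2$. We use three positive constants $\gamma\le(b^2\wedge\theta_0)/5$, $\rho\le1/2$ and $h_0\ge2\ell_0$, which are fixed independently of $n$ in (6) below. Define

$$a=\gamma\varepsilon_n,\qquad\Lambda=\Big(\frac2{C_0\gamma^\alpha}\Big)^{1/d},\qquad q=\big\lceil\Lambda n^{1/(2\beta+d)}\big\rceil,\qquad m=\big\lfloor C_0a^\alpha q^d/2\big\rfloor .$$

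Since $\alpha\beta\le d$, we have $C_0a^\alpha q^d/2\ge1$. It follows that $2\le2m\le q^d$ and that $v:=2m(1-w)q^{-d}$ satisfies

$$C_0a^\alpha/4\le v\le C_0a^\alpha.\tag{5}$$

*The distributions.* Cut a cube of side $\ell/\rho$ into $q^d$ cells of side $h=\ell/(\rho q)$. The *core* of a cell is the closed concentric cube of side $\rho h$. Take one more cube $Q_0$ of side $h_0$, disjoint from the cells, with a concentric core of side $\ell_0$.

Let $\mathbb P_{\mathbf X}$ be uniform on the union $S$ of all cores. Its density is $\mu_{\min}$. The core of $Q_0$ has mass $w$, and every other core has mass $(1-w)q^{-d}$. Select $2m$ cells $Q_{\pm1},\dots,Q_{\pm m}$. Their cores have total mass $v$.

Fix an infinitely differentiable $\phi:\mathbb R^d\to[0,1]$ with support in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$. Let $\phi_Q$ be its copy translated and scaled to the cube $Q$, so that $\phi_Q=1$ on the core of $Q$. For $\omega\in\{-1,1\}^m$, set

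$$\eta_\omega=\theta+(1-\theta)\phi_{Q_0}+a\sum_{j=1}^m\omega_j(\phi_{Q_j}-\phi_{Q_{-j}}).$$

For every $\omega$, the variable $\eta_\omega(\mathbf X)$ takes the values $1$, $\theta+a$, $\theta-a$ with probabilities $w$, $v/2$, $v/2$, and otherwise equals $\theta$.

*The threshold, and Assumptions 3 and 4.* We choose $\theta$ to be the optimal threshold itself. The equation $R(\theta)=0$ reads

$$b^2\theta\big(w+(1-w)\theta\big)-w(1-\theta)=va/2 .$$

The left side vanishes at $\theta_0$ and has slope at least $(1+b^2)w=b^2/2$ on $[0,\infty)$. So there is a solution

$$\theta\in[\theta_0,\theta_0+a/b^2]\subset[5\gamma,7/10].$$

As $a\le\gamma\le1/10$, we get $\theta\pm a\in[4\gamma,4/5]$. Thus $\eta_\omega$ takes values in $[0,1]$, and $\theta^*=\theta$ for every $\omega$.

Assumption 3 holds because $\pi=w+(1-w)\theta\ge1/2$. On $S$, the only value of $M$ in $(0,1/4]$ is $a$, and it has mass $v\le C_0a^\alpha$. This gives Assumption 4.

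*Assumption 1.* Let $f$ be a signed sum of bumps $\phi_Q$ over nonoverlapping cubes of side $u$. Its derivatives of order $j$ are $O(u^{-j})$, regardless of the number of cubes. With $k=\lfloor\beta\rfloor$ and $\xi=\|x-x'\|_2/u$, Taylor's formula at orders $k$ and $k+1$ gives

$$|f(x')-f_x(x')|\le C_\phi(\xi^k\wedge\xi^{k+1})\le C_\phi\xi^\beta,$$

where $C_\phi$ depends only on $\phi,\beta,d$. Since $q\le2\Lambda n^{1/(2\beta+d)}$, the Hölder constant of $\eta_\omega$ is at most

$$C_\phi\big(h_0^{-\beta}+ah^{-\beta}\big)\le C_\phi\big(h_0^{-\beta}+\gamma(2\Lambda\rho/\ell)^\beta\big).\tag{6}$$

This is at most $L$ for $h_0$ large and $\rho$ small. When $\alpha\beta<d$, one may instead keep $\rho=1/2$ and take $\gamma$ small, because $\gamma\Lambda^\beta$ is proportional to $\gamma^{1-\alpha\beta/d}$.

*Assumption 2.* Let $x\in S$ and $0<t\le\ell_0$. Some cube of side at most $t$ contains $x$ and meets $S$ in volume at least $(\rho t/2)^d$. Indeed, if $x\in Q_0$ or $t\le h$, take a cube of side $\rho t$ inside the core containing $x$. Otherwise take a block of $\lfloor t/h\rfloor^d$ cells, of which $S$ fills the fraction $\rho^d$.

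For $r\le r_0$ and $t=r\min(d^{-1/2},\ell_0/r_0)$, this cube lies in $\mathcal B(x,r)$. As $\lambda(\mathcal B(x,r))\le(2r)^d$, Assumption 2 holds whenever

$$c_0\le\bar c_0:=\Big(\frac\rho4\min(d^{-1/2},\ell_0/r_0)\Big)^d.\tag{7}$$

*The risk.* Let $\mathbf P_\omega$ be the joint law of the two samples, and let $\omega'$ be $\omega$ with its $j$th sign flipped. The marginal $\mathbb P_{\mathbf X}$ is the same under both laws. On $S$, the regression functions differ only on the cores of $Q_{\pm j}$, where the difference is $2a$. The Kullback–Leibler divergence between Bernoulli laws with means $y,y'$ is at most $(y-y')^2/(y'(1-y'))$. Using $n\varepsilon_n^2\le q^d$, we obtain

$$\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega'})\le n\cdot2q^{-d}\cdot\frac{4a^2}{4\gamma/5}\le10\gamma\le1 .$$

Let $\tilde g$ be any data-driven classifier, and let $x$ lie in one of these two cores. The optimal labels $g^*_\omega(x)$ and $g^*_{\omega'}(x)$ differ. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [11, Lemma 2.5] gives

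$$\mathbf P_\omega\big(\tilde g(x)\ne g_\omega^*(x)\big)+\mathbf P_{\omega'}\big(\tilde g(x)\ne g^*_{\omega'}(x)\big)\ge1-\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega'})\ge\frac14 .$$

Averaged over $\omega$, the probability of error is therefore at least $1/8$ at every point of the $2m$ selected cores. These have mass $v$, and $M=a$ on them. By (1) and (5),

$$\max_\omega\mathbf E_\omega\,\mathcal E_b(\tilde g)\ge\frac{av}8\ge\frac{C_0\gamma^{1+\alpha}}{32}\,\varepsilon_n^{1+\alpha}.\qquad\square$$

**Proof of Proposition 5.** Here $\varepsilon_n=n^{-1/4}$. Let $n$ be large, and put

$$h=\ln^{-3}n,\qquad u=h-2\delta_n,\qquad v=h(1+u)/(1-h),$$

so that $h+h^2\le v\le2h$. Let $\mathbf X$ be uniform on the union of

$$I_1=[0,h^2],\qquad I_2=[2h^2,3h^2],\qquad I_3=[4h^2,1+2h^2].$$

This set has length $1$. A ball of radius $r\le1$ centered in it meets it in length at least $r/4$ if $r\le4h^2$, and at least $r-2h^2\ge r/2$ otherwise. This gives Assumption 2.

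Let $\eta$ equal $v,u,0$ on $I_1,I_2,I_3$, extended affinely across the gaps and by constants outside. Then

$$|\eta(x)-\eta(x')|\le2\min(h,|x-x'|/h)\le2|x-x'|^{1/2}.$$

Also $\pi=h^2(u+v)\ge h^3=p$, and the choice of $v$ gives $R(h)=0$. Thus $\theta^*=h$ and $M\ge2\delta_n$ on the support. The law therefore belongs to $\mathcal P_{\delta_n}$.

Put $\theta_1=h-3\delta_n$ and $\chi(y)=\theta_1y-(y-\theta_1)_+$, a 1-Lipschitz function. By (2) and a union bound, with probability tending to one we have $|\hat\eta-\eta|<\delta_n/2$ at all $n$ unlabeled points. On this event, since $\hat\eta\ge\varepsilon_n$,

$$\hat R(\theta_1)=\hat{\mathbb E}\chi(\hat\eta)\ge\hat{\mathbb E}\big[\chi(\eta)+\theta_1\varepsilon_n\mathbb I_{I_3}-\delta_n\mathbb I_{I_1\cup I_2}\big].$$

On $[\theta_1,h]$ the slope of $R$ is at most $\pi+2h^2\le3h^2$, so $\mathbb E\chi(\eta)=R(\theta_1)\ge-9h^2\delta_n$. The right side above is thus an average of bounded i.i.d. variables with mean at least

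$$h\varepsilon_n/2-11h^2\delta_n\ge h\varepsilon_n/4 .$$

Since $n^{-1/2}=o(h\varepsilon_n)$, Chebyshev's inequality gives $\hat R(\theta_1)>0$ with probability tending to one. As $\hat R$ is increasing, bisection then returns $\hat\theta\le\theta_1+n^{-1/2}\le u-\delta_n/2$.

By (2) again, $\mathbf P(\hat g(x)=1)\ge1/2$ for almost every $x\in I_2$. On $I_2$ we have $g^*=0$ and $M=2\delta_n$. So (1) gives $\mathbf E\,\mathcal E_1(\hat g)\ge\delta_nh^2=\varepsilon_n\ln^{-4}n$. □
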